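# FROM LIMITING DISTRIBUTIONS TO A STRONG INVARIANCE PRINCIPLE FOR THE CONVEX HULL COVERAGE ESTIMATOR

Claude

*Autonomous unpublished manuscript*

> The fraction of observations that are vertices of their convex hull estimates the probability outside the hull. Under uniform sampling it also yields an estimator of the volume of the support. Lo (1992) found limiting distributions for these estimators in convex polygons and in the disk. We study their errors as processes in the sample size. For every atomless distribution on $R^k$ whose samples are not always in convex position, the error is coupled almost surely with a Brownian motion run on an observable clock, with an explicit remainder. For the same distributions, a likelihood ratio form of the error obeys an exact two-sided law of the iterated logarithm. For uniform sampling from an arbitrary convex body in $R^k$, $k\ge2$, the remainder is negligible, and the volume estimator satisfies a strong invariance principle, a functional central limit theorem and the classical law of the iterated logarithm. The general results are proved for a class of coverage problems that also includes Pareto maxima.

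**1. Introduction.** The connection between the vertices of a random convex hull and the probability it leaves uncovered goes back to Efron (1965). Let $X_1,X_2,\ldots$ be independent with an atomless law $\mu$ on $R^k$. Let $V_n$ be the convex hull of the first $n$ observations, $N_n$ its number of vertices, and $D_n=1-\mu(V_n)$. The deletion method of Lo (1992) estimates the random quantity $D_n$ by $N_n/n$. If $\mu$ is uniform on a convex body $V$, it estimates $\operatorname{vol}(V)$ by

$$\widehat{\operatorname{vol}}_n=\frac{n}{n-N_n}\operatorname{vol}(V_n),$$

an idea for which Lo credits Diaconis. Put

$$e_n=\frac{N_n-nD_n}{n-N_n},\qquad \tau_n=\frac{N_n}{n(n-N_n)},\qquad L_n=\log\log n. \tag{1.1}$$

The quantity $\tau_n$ is observable, and in the uniform case $e_n=\widehat{\operatorname{vol}}_n/\operatorname{vol}(V)-1$.

Using Groeneboom (1988), Lo's Theorem 3.1 proves that $N_n/n$ and $(N_n/n)\operatorname{vol}(V_n)$, centered at the expectations of their targets, are asymptotically normal when $V$ is a polygon or a disk. The case $k\ge3$ is left open. Central limit theorems for $N_n$ have since been obtained for smooth bodies [Reitzner (2005), Vu (2006)], for Poisson samples in polytopes [Bárány and Reitzner (2010)] and for all planar bodies [Pardon (2011), Thäle (2026)].

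Closest to our subject is the work on the estimation error itself. For Poisson samples of known intensity, Baldin and Reiß (2016) computed its variance, Grygierek (2019) proved asymptotic normality in smooth bodies, and Last and Molchanov (2025) gave normal approximation bounds for general hulls. For arbitrary $\mu$, Chatterjee, Diaconis and Holmes (2025) showed that $E(N_n/n-D_n)^2\le(6k+7)/n$. Distribution-free confidence bounds are given by Campi and Garatti (2023) and Garatti and Campi (2026). All these results concern one sample size at a time.

Our aim is to describe the whole sequence of errors. For every convex body in every dimension $k\ge 2$, we construct a Brownian motion $W$ such that

$$\frac{\widehat{\operatorname{vol}}_n}{\operatorname{vol}(V)}-1=W(\tau_n)+o(\sqrt{\tau_n})\quad\text{a.s.} \tag{1.2}$$

The same holds for $N_n/n-D_n$. We also obtain the functional central limit theorem and the law of the iterated logarithm. Thus the restrictions on dimension and shape disappear, and convergence in distribution is strengthened to approximation of paths. Our centering differs from Lo's: we compare each estimator with the quantity it estimates, as confidence statements require, and we make no assertion about $N_n-EN_n$. Example 3.1 shows that this changes the limiting variance.

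The idea is to repeat the deletion step, running the sample size backward. After each deletion we recover the new hull by moving hyperplanes inward. Each move is a simple one-dimensional experiment which can be embedded in Brownian motion. Several ingredients are borrowed. Martingales obtained by moving a line appear in Groeneboom (1988). Spatial Markov properties like Lemma 1 are used by Baldin and Reiß and by Last and Molchanov, and the binomial identities behind it occur in Buchta (2005) and in the work of Campi and Garatti. Strong approximation by embedding follows Strassen (1967) and, for reverse martingales, Scott and Huggins (1983).

Section 2 proves two distribution-free theorems for a general coverage problem. Section 3 treats examples, including (1.2). Section 4 records two finite-sample consequences.

**2. A general envelope problem.** Let $X_1,X_2,\ldots$ be iid with law $\mu$ on a standard Borel space, and let $f_1,f_2,\ldots$ be real measurable functions. The *envelope* of the sample is

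$$S_n=\Big\{x: f_j(x)\le\max_{i\le n}f_j(X_i)\text{ for all }j\Big\}.$$

Call an observation *extreme* if it attains one of these maxima. Let $A_n$ be the set of extreme observations, and put $N_n=|A_n|$, $r_n=n-N_n$ and $D_n=1-\mu(S_n)$. Define $e_n$ and $\tau_n$ by (1.1). We assume:

(A1) Each $f_j(X_1)$ has a continuous distribution function.

(A2) $P(N_n<n)>0$ for some $n$.

By (A1) there are almost surely no ties. An observation is therefore extreme exactly when it lies outside the envelope of the others, so $N_n/n$ is the deletion estimator of $D_n$. Write

$$\mathrm{KL}(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q},\qquad K_n=n\,\mathrm{KL}(N_n/n,D_n).$$

Let $K_n^\pm=K_n$ if $\pm(N_n-nD_n)>0$, and $K_n^\pm=0$ otherwise.

THEOREM 2.1. *Assume* (A1) *and* (A2), *and put $\bar N_n=N_n+L_n$. On an extension of the probability space there is a standard Brownian motion $W$ such that*

$$e_n=W(\tau_n)+O\Big(n^{-1}(\bar N_nL_n)^{1/4}(L_n+\log\bar N_n)^{1/2}\Big)\quad\text{a.s.}$$

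THEOREM 2.2. *Under* (A1) *and* (A2),

$$\limsup_{n\to\infty}\frac{K_n^+}{L_n}=\limsup_{n\to\infty}\frac{K_n^-}{L_n}=1\quad\text{a.s.}$$

COROLLARY 2.1. *Assume* (A1) *and* (A2). *If $N_n/L_n^3\to\infty$ a.s., then $e_n=W(\tau_n)+o(\sqrt{\tau_n})$ a.s. If $N_n/L_n\to\infty$ a.s., then for either sign*

$$\limsup_{n\to\infty}\frac{\pm e_n}{\sqrt{2\tau_nL_n}}=1\quad\text{a.s.}$$

REMARK 1. The clock $\tau_n$ is random and may skip long intervals. Hence Theorem 2.1 does not by itself give a central limit theorem, or the lower bounds in Theorem 2.2.

REMARK 2. For the convex hull on the line, $N_n=2$, and Theorem 2.2 gives $\limsup nD_n/L_n=1$; compare Kiefer (1972). Then $e_n$ is of order $-L_n/n$ infinitely often, while $W(\tau_n)=O(\sqrt{L_n}/n)$. So $O$ cannot be replaced by $o$ in Theorem 2.1, and the corollary needs some growth condition.

Below, $c$ and $C$ are positive constants that may change from line to line. In almost sure bounds they may be random.

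We first collect some elementary facts. The sequence $r_n$ is nondecreasing and $D_n$ is nonincreasing. By the Hewitt–Savage law and (A2), $D_n$ tends to a constant $1-2\gamma<1$. Later observations falling in $S_m$ are not extreme, so $\liminf r_n/n\ge1-D_m$ for every $m$. Considering $f_1$ alone gives $P(D_n<n^{-3})\le n^{-2}$. Therefore almost surely, for all large $n$,

$$n^{-3}\le D_n\le1-\gamma,\qquad r_n\ge\gamma n. \tag{2.1}$$

Let $b(s;l,q)=\binom ls q^s(1-q)^{l-s}$. For $1\le s<l$, Stirling's formula gives

$$8^{-1/2}\le b(s;l,q)\,e^{l\,\mathrm{KL}(s/l,q)}\sqrt{s(1-s/l)}\le1. \tag{2.2}$$

We also use $2(p-q)^2\le \mathrm{KL}(p,q)\le(p-q)^2/(q(1-q))$ and

$$l\,\mathrm{KL}(s/l,q)\ge s(w-1-\log w),\qquad w=lq/s. \tag{2.3}$$

In particular, if $s\ge1$, $y\ge1$ and $l\,\mathrm{KL}(s/l,q)\le y$, then

$$e^{-y-1}\le w\le Cy,\qquad |w-1|+|\log w|\le Cy/\sqrt s. \tag{2.4}$$

The proofs rest on three lemmas.

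LEMMA 1. *Fix $m\ge0$ and condition on $X_1,\ldots,X_m$. For $l\ge1$, let $A=A_{m+l}\cap\{X_{m+1},\ldots,X_{m+l}\}$ and $s=|A|$. Then $S_{m+l}$, $D=D_{m+l}$ and $N_{m+l}$ are functions of $A$ that do not depend on $l$. There is a measure $\nu$, not depending on $l$, such that $A$ has law $b(s;l,D)\,\nu(dA)$. Given $A$, its indices are uniformly distributed, and the other $l-s$ new observations are iid with law $\mu(\cdot\mid S_{m+l})$.*

PROOF. Up to a null event, a given set $J$ of $s$ new indices produces $A$ exactly when two conditions hold. First, each $X_i$, $i\in J$, is extreme in the sample formed by $J$ and the first $m$ observations. Second, the other $l-s$ observations lie in the envelope of that sample. Given that sample, the second condition has probability $(1-D)^{l-s}$. There are $\binom ls$ choices of $J$. Since $D>0$ a.s. by (A1), we may take for $\nu$ the image of $\sum_s D^{-s}\mu^{\otimes s}$, restricted to tuples satisfying the first condition. □

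THE BACKWARD EXPLORATION. A state is a triple $(n,A,Q)$, and we write $r=n-|A|$. Given the history, $(X_1,\ldots,X_n)$ will be a random ordering of the *known* points $A$ and of $r$ *hidden* iid points with law $\mu(\cdot\mid Q)$. By Lemma 1 we can start at $(m,A_m,S_m)$. From $(n,A_n,S_n)$ we make one deletion, followed by sweeps $j=1,2,\ldots$.

*Deletion.* Reveal whether $X_n$ is known and, if so, which point it is. Discard it and lower $n$ by one. Let $I=1$ if it was hidden and $I=0$ otherwise. Then $P(I=1)=r/n$, with the values before the step.

*Sweep $j$.* Reveal the maximizer of $f_j$ in the current sample, add it to $A$ if it was hidden, and intersect $Q$ with $\{f_j\le\text{the maximum}\}$. Let $I=1$ if it was hidden and $I=0$ otherwise. For $r\ge1$, let $\phi$ be the continuous distribution function of $f_j$ under $\mu(\cdot\mid Q)$, and put

$$a=-r\log\phi\big(\max_Af_j\big)\in[0,\infty],\qquad \mathcal E=-r\log\phi\big(\max_{\text{hidden}}f_j\big).$$

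Then $\mathcal E$ is standard exponential given the history, $I=1\{\mathcal E<a\}$, and $\log\mu(Q)$ decreases by $(\mathcal E\wedge a)/r$.

Each step lowers $r$ by $I$ and preserves the stated conditional law. During the sweeps, $A$ stabilizes at $A_{n-1}$ and $Q$ decreases to $S_{n-1}$. The history up to this limit is a function of $A_{n-1},X_n,X_{n+1},\ldots$. By Lemma 1 the conditional law therefore also holds at $(n-1,A_{n-1},S_{n-1})$, and we can continue.

For an integer $z$, define

$$\Lambda_n(z)=(1-D_n)^z\prod_{j=r_n+1}^n\Big(1+\frac zj\Big)\quad\text{if }r_n\ge-z, \tag{2.5}$$

and $\Lambda_n(z)=0$ otherwise. Almost surely, $\Lambda_n(z)=b(N_n;n+z,D_n)/b(N_n;n,D_n)$.

LEMMA 2. *The sequence $\Lambda_n(z)$ is a nonnegative reverse supermartingale with respect to $\sigma(A_l:l\ge n)$, and $E\Lambda_n(z)\le1$. Consequently $P\{\sup_n\Lambda_n(z)>x\}\le1/x$.*

PROOF. Define $\Lambda$ in every state by (2.5), with $\mu(Q)$ and $r$ in place of $1-D_n$ and $r_n$. Suppose $r\ge\max(1,-z)$, and put $\theta=z/r\ge-1$. A deletion multiplies $\Lambda$ by $(1+\theta)^I/(1+z/n)$, which has mean 1. A sweep multiplies it by $(1+\theta)^Ie^{-\theta(\mathcal E\wedge a)}$. For $\theta>-1$ this has mean

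$$(1+\theta)\int_0^ae^{-(1+\theta)t}\,dt+e^{-(1+\theta)a}=1,$$

and for $\theta=-1$ its mean is at most 1. For other values of $r$, $\Lambda$ cannot increase. Fatou's lemma carries the supermartingale inequality through each sequence of sweeps. Lemma 1 with $m=0$ gives $E\Lambda_n(z)\le\int b(s;n+z,D)\,d\nu\le1$. Finally, apply the maximal inequality to $\Lambda_m,\ldots,\Lambda_1$ and let $m\to\infty$. □

In a state with $r\ge1$, put

$$Z=\log\mu(Q)+\sum_{j=r+1}^n\frac1j,\qquad U=\sum_{j=r+1}^n\frac1{j^2}.$$

Let $Z_n,U_n$ be the values at $(n,A_n,S_n)$, and set them equal to zero if $r_n=0$.

LEMMA 3. *For every $m$, the sequence $(A_n)_{n\ge1}$ can be realized together with a Brownian motion $W$ and times $T_n\ge0$ so that $ET_n\le\pi^2/6$ and $Z_n-Z_m=W(T_n)$ whenever $n\le m$ and $r_n\ge1$. Moreover, for every $y>0$, with probability at least $1-4e^{-y}$ all such $n$ satisfy*

$$|T_n-U_n+U_m|\le8\min_{2\le i\le j+2}\Big\{2^{-i}U_n+2^{i-2j}\big(y+3\log(j+2)\big)\Big\},\qquad j=\lfloor\log_2r_n\rfloor. \tag{2.6}$$

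PROOF. In a step made with $r\ge1$, the increments are

$$\begin{aligned}
\text{deletion:}&\quad \Delta Z=I/r-1/n, &&\Delta U=I/r^2-1/n^2;\\
\text{sweep:}&\quad \Delta Z=(I-\mathcal E\wedge a)/r, &&\Delta U=I/r^2.
\end{aligned}$$

All moments below are conditional on the history. In both cases

$$E\Delta Z=0,\qquad E(\Delta Z)^2=E\Delta U=:v,$$

where $v=1/(rn)-1/n^2$ for a deletion and $v=(1-e^{-a})/r^2$ for a sweep. Also $|\Delta U-v|\le r^{-2}$ and $\operatorname{Var}(\Delta U)\le r^{-2}v$.

Take $(A_n)_{n\ge m}$ from the sample, and take an independent Brownian motion $W$. We generate the exploration from successive pieces of $W$. Let $B$ be the increment process of $W$ from the current time.

For a deletion, stop $B$ when it leaves $(-1/n,\,1/r-1/n)$, and set $I=1$ at the upper exit. This has probability $r/n$.

For a sweep, stop when $B$ has risen $1/r$ above its running minimum, setting $I=1$, or when it reaches $-a/r$, setting $I=0$, whichever comes first. The depth of the running minimum at the first rise of size $1/r$ is exponential with mean $1/r$ [Taylor (1975)]. So the stopped value, jointly with $I$, has the law of $(\Delta Z,I)$.

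The remaining ingredients of each step are drawn from their conditional law, using independent uniform variables. Steps with $r=0$ use no Brownian time. By the strong Markov property, $(A_n)$ has the correct law.

Let $\rho$ be the duration of a step. Wald's identity gives $E\rho=v\le E(I/r^2)$. Since $I=1$ occurs at most once for each value of $r$, the expected total duration is at most $\pi^2/6$. Let $T_n$ be the time used to reach $A_n$, with $T_n=0$ for $n\ge m$. Continuity of $W$ gives $Z_n-Z_m=W(T_n)$.

At any time during a step, the expected remaining duration is at most $r^{-2}$. For a sweep this holds because $B-\min B$ is a reflected Brownian motion. Induction using $\rho^p=p\int_0^\rho(\rho-t)^{p-1}dt$ now gives

$$E\rho^p\le p!\,r^{-2(p-1)}v.$$

Fix $j\ge0$ and put $\delta=4^{-j}$. For steps with $r\ge2^j$, for $|\lambda|\le1/(2\delta)$, and for either $\zeta=\rho-v$ or $\zeta=\Delta U-v$, it follows that

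$$Ee^{\lambda\zeta}\le\exp(2\lambda^2\delta v).$$

Let $R_n$ be the sum of the $v$'s up to $A_n$. Apply the maximal inequality to the resulting exponential supermartingales, with $\lambda=\pm2^{-i}/\delta$. With probability at least $1-4e^{-x}$, for all $n\le m$ with $r_n\ge2^j$,

$$\max\{|T_n-R_n|,\ |U_n-U_m-R_n|\}\le2^{1-i}R_n+2^i\delta x.$$

For $i\ge2$ this implies $R_n\le2U_n+2^{i+1}\delta x$, and hence

$$|T_n-U_n+U_m|\le8(2^{-i}U_n+2^i\delta x).$$

Take $x=y+3\log(j+2)$ and sum the exceptional probabilities over $2\le i\le j+2$ and $j\ge0$. □

PROOF OF THEOREM 2.2. *Upper bound.* Fix $\varepsilon>0$ and put $z_i=\lceil(1+\varepsilon)^i\rceil$. By Lemma 2 and the Borel–Cantelli lemma, almost surely

$$\sup_n\Lambda_n(\pm z_i)\le C(i+1)^{1+\varepsilon}\quad\text{for all }i\ge0.$$

Let $n$ satisfy (2.1), and put $l=\lceil N_n/D_n\rceil>N_n$. Then $l\,\mathrm{KL}(N_n/l,D_n)\le1/\gamma$, so (2.2) gives

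$$\log\Lambda_n(l-n)\ge K_n-C.$$

If $l=n$, this bounds $K_n$. Otherwise, since $|l-n|\le n^4$, there is a number $z=\pm z_i$ with $i\le C\log n$ and $z/(l-n)\in[(1+\varepsilon)^{-1},1]$. The logarithm of (2.5) is concave in real $z\ge-r_n$ and vanishes at zero. Hence $K_n\le(1+\varepsilon)^2L_n+C$, and

$$\limsup K_n/L_n\le1\quad\text{a.s.} \tag{2.7}$$

*Lower bound.* We average over the sample size while holding the extreme points fixed. Fix a sign and $\beta\in(0,1)$. For large $i$ put

$$m=m_i=(i!)^{10},\qquad M=i^5m,\qquad y=\beta\log i,\qquad \mathcal F_i=\sigma(X_1,\ldots,X_m).$$

Note that $L_n\sim\log i$ for $m_i<n\le m_{i+1}$. Use the notation of Lemma 1, with $n=m+l$. Let $t=N_n-s$ be the number of extreme observations among the first $m$. Call $A$ *good* if

$$s\ge1,\qquad D\le1-\gamma,\qquad M/i\le s/D\le i^2M,\qquad |t-mD|\le\sqrt s/i.$$

Given $\mathcal F_i$, this property of $A$ does not involve $l$.

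We claim that $P(A\text{ is good})\to1$ uniformly for $M<l\le2M$. By (2.1), (2.7) and (2.4), with probability tending to one,

$$D\le1-\gamma,\qquad e^{-1}i^{-3/2}\le nD/N_n\le C\log i,\qquad |N_n-nD|\le C\sqrt{N_n}\log i.$$

Given $N_n$, the variable $t$ is hypergeometric, with mean $mN_n/n$ and variance at most $i^{-5}N_n$. So $|t-mN_n/n|\le i^{-2}\sqrt{N_n}$ with probability at least $1-1/i$. These bounds give $s\ge N_n/2$ and prove the claim.

Now fix a good $A$. The constants in the rest of the proof are nonrandom. For real $l\ge s$ put $\kappa(l)=l\,\mathrm{KL}(s/l,D)$. This function is convex, vanishes at $s/D$ and tends to infinity. Since $s/D\ge m$, either $s\ge\sqrt m$ or $1/D\ge\sqrt m$. In both cases $\kappa(s)=s\log(1/D)>y+1$. Thus on each side of $s/D$ there is an interval on which $\kappa$ runs through $[y,y+1]$. Let $J$ be the left interval for the sign $+$ and the right one for the sign $-$.

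For $l\in J$, (2.4) shows that $w=lD/s\in[1/i,i]$. Therefore $J\subset[i^3m,i^8m]$. The inequality $2(s/l-D)^2\le(y+1)/l$ gives $s/l\le1-\gamma/2$, and so

$$|\kappa'(l)|=\Big|\log\frac{1-s/l}{1-D}\Big|\le\frac{Cs|w-1|}{l}\le\frac{Cy\sqrt s}{l}.$$

It follows that $\int_Jdl/l\ge c/(y\sqrt s)$. Since $\min J\ge\sqrt{sm}$, the sum of $1/l$ over the integers in $J$ has a lower bound of the same order. By (2.2),

$$\sum_{l\in J}\frac{b(s;l,D)}l\ge\frac{ce^{-y}}{ys}=\frac{ce^{-y}}y\sum_{l\ge s}\frac{b(s;l,D)}l. \tag{2.8}$$

The equality holds because the numbers $(s/l)b(s;l,D)$, $l\ge s$, form a negative binomial distribution.

We next check that an integer $l\in J$ makes $K_{m+l}^\pm$ large. Let $\psi(\theta)=\log(1-D+De^\theta)$. Then

$$K_n=\sup_\theta\{\theta N_n-n\psi(\theta)\},\qquad 0\le\psi(\theta)-D\theta\le D\theta^2e^{|\theta|}.$$

Take $\theta=-\log w-\kappa'(l)$, the maximizer of $\theta s-l\psi(\theta)$. It has the chosen sign, and $|\theta|\le Cy/\sqrt s$ and $e^{|\theta|}\le Ci$. As $mD\le si^{-4}$,

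$$\theta N_n-n\psi(\theta)\ge\kappa(l)-|\theta|\,|t-mD|-mD\theta^2e^{|\theta|}\ge y-1.$$

Positivity of the left side also forces $\theta(N_n-nD)>0$. Hence $K_n^\pm\ge y-1$.

Let $H_i\in\mathcal F_{i+1}$ be the event that $K_n^\pm\ge y-1$ for some $n\in(m_i,m_{i+1}]$. Let $G_i$ be the average of $P(A\text{ is good}\mid\mathcal F_i)$ over $M<l\le2M$. Integrating (2.8) over good $A$ with respect to $\nu$, and using Lemma 1, gives

$$P(H_i\mid\mathcal F_i)\sum_{i^3m\le l\le i^8m}\frac1l\ \ge\ \frac{ce^{-y}}y\,G_i.$$

Thus $P(H_i\mid\mathcal F_i)\ge cG_i\,i^{-\beta}(\log i)^{-2}$. The weights $i^{-\beta}(\log i)^{-2}$ have infinite sum, $0\le G_i\le1$, and $EG_i\to1$. The weighted averages of the $G_i$ therefore tend to 1 in $L^1$, and almost surely along a subsequence. So $\sum_iP(H_i\mid\mathcal F_i)=\infty$ a.s. By Lévy's conditional Borel–Cantelli lemma, infinitely many $H_i$ occur. This gives $\limsup K_n^\pm/L_n\ge\beta$. Let $\beta\uparrow1$. □

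PROOF OF THEOREM 2.1. By (2.1), (2.7) and $\mathrm{KL}(p,q)\ge2(p-q)^2$, we have $e_n^2=O(L_n/n)$ a.s. Also $1+e_n=(1-D_n)n/r_n$. Comparing sums with integrals gives

$$Z_n=e_n+O(L_n/n),\qquad U_n=\tau_n+O(n^{-2})\quad\text{a.s.} \tag{2.9}$$

In particular, $Z_m\to0$ and $U_m\to0$ a.s.

For each $m$, consider the joint law of $W$, $(T_n)_{n\ge1}$ and $(r_n,Z_n,U_n)_{n\ge1}$ in Lemma 3. The first and third marginals do not depend on $m$, and $ET_n\le\pi^2/6$. These laws are therefore tight in the product topology. Take a subsequential limit as $m\to\infty$.

Fix $n_0$, $y$ and $\eta>0$. Consider the event that, for all $n\le n_0$ with $r_n\ge1$, we have $|Z_n-W(T_n)|\le\eta$ and $|T_n-U_n|$ exceeds the right side of (2.6) by at most $\eta$. This event is closed, so its probability under the limit law is at least $1-4e^{-y}$. Let $\eta\downarrow0$, $n_0\to\infty$ and $y\to\infty$. Under the limit law, almost surely, all $n$ with $r_n\ge1$ satisfy $Z_n=W(T_n)$ and (2.6), with $U_m$ omitted and with some finite random $y$. The transfer theorem [Kallenberg (2002), Theorem 6.10] places $W$ and $(T_n)$ on an extension of the original space.

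For large $n$, the index $j$ in (2.6) satisfies $2^j\asymp n$, and $U_n\le C\bar N_n/n^2$. Choose $i$ with $4\le2^i(L_n/\bar N_n)^{1/2}<8$. Together with (2.9), this yields

$$|T_n-\tau_n|\le C(\bar N_nL_n)^{1/2}n^{-2}. \tag{2.10}$$

By the reflection principle and the Borel–Cantelli lemma, almost surely the oscillation of $W$ on $[l2^{-q},(l+1)2^{-q}]$ is at most

$$C\{2^{-q}\log((l+2)(q+2))\}^{1/2}$$

for all integers $l,q\ge0$. Choose $2^{-q}$ between the right side of (2.10) and twice that value. Then $T_n$ and $\tau_n$ lie in the same or adjacent intervals, with $l\le C\bar N_n$ and $q\le C\log n$. Hence

$$|W(T_n)-W(\tau_n)|\le Cn^{-1}(\bar N_nL_n)^{1/4}(L_n+\log\bar N_n)^{1/2}.$$

The right side is at least of order $L_n/n$, so (2.9) completes the proof. □

PROOF OF COROLLARY 2.1. The first assertion follows from Theorem 2.1, since $\tau_n\asymp N_n/n^2$. If $N_n/L_n\to\infty$, then (2.3) and (2.7) give $nD_n/N_n\to1$. Taylor's formula and (2.1) then give $K_n=(1+o(1))e_n^2/(2\tau_n)$, and Theorem 2.2 applies. □

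**3. Examples.**

3.1. *Convex hulls under an arbitrary law.* Let $\mu$ be atomless on $R^k$. By Fubini's theorem, $P\{\langle X_1-X_2,\theta\rangle=0\}=0$ for almost every unit vector $\theta$. We can thus choose a dense sequence of directions $\theta_j$ for which $f_j(x)=\langle x,\theta_j\rangle$ satisfies (A1). Then $S_n=V_n$, and the extreme observations are the vertices. Theorems 2.1 and 2.2 therefore hold for every atomless law whose samples are not almost surely always in convex position.

3.2. *The volume of a convex body in $R^k$.* Let $V$ be compact and convex with nonempty interior, and let $\mu$ be uniform on $V$. Put $t_n=ED_n/n$. Constants in this subsection may depend on $V$.

THEOREM 3.1. *Let $V$ be any convex body in $R^k$, $k\ge2$. Let $\Delta_n$ denote either $\widehat{\operatorname{vol}}_n/\operatorname{vol}(V)-1$ or $N_n/n-D_n$. On an extension of the probability space there is a standard Brownian motion $W$ with the following properties.*

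(i) *$\Delta_n=W(\tau_n)+o(\sqrt{\tau_n})$ a.s.*

(ii) *For either sign, $\limsup_n\pm\Delta_n/\sqrt{2\tau_n\log\log n}=1$ a.s.*

(iii) *We have $t_n\sim EN_n/n^2$ and, in probability,*

$$\frac{\tau_n}{t_n}\to1,\qquad \sup_{m\ge n}\frac{|\Delta_m-W(t_m)|}{\sqrt{t_n}}\to0.$$

*Moreover,*

$$\frac{\Delta_n}{\sqrt{\tau_n}}\to_{\mathcal L}N(0,1),\qquad \sup_{m\ge n}\frac{|\Delta_m|}{\sqrt{\tau_n}}\to_{\mathcal L}\sup_{0\le t\le1}|W(t)|.$$

We need two geometric lemmas, both under the hypotheses of the theorem.

LEMMA 4. *Almost surely, $nD_n\ge c\log n/\log\log n$ for all large $n$.*

PROOF. By monotonicity it suffices to consider $n=2^j$. Let $h$ be an affine function with $h(V)=[0,1]$. For a unit vector $\theta$, take the cap $V\cap\{\langle x,\theta\rangle\ge a\}$ of probability $1/n$, and let $H(\theta)$ be the maximum of $h$ on it. The function $H$ is continuous and equals 1 in the direction of $\nabla h$. In the opposite direction it is at most $n^{-1/k}$, because $\mu\{h\le t\}\ge t^k$. Since $k\ge2$, it takes all intermediate values.

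Put $\varepsilon=j^{-3}$ and $q=\lfloor\log n/(k\log(1/\varepsilon))\rfloor\asymp j/\log j$. Choose caps $C_0,\ldots,C_{q-1}$ on which the maxima of $h$ are $1,\varepsilon,\ldots,\varepsilon^{q-1}$. The sets $C_l'=C_l\cap\{h>\varepsilon^{l+1}\}$ are disjoint. Shrinking $C_l$ by the factor $1-\varepsilon$ toward its highest point shows that $\mu(C_l\setminus C_l')\le k\varepsilon/n$. So the sample avoids all the sets $C_l\setminus C_l'$, except with probability at most $kq\varepsilon=O(j^{-2})$.

Each $C_l'$ contains no observation with probability at least $1/4$. These events are negatively associated, so Hoeffding's inequality applies [Dubhashi and Ranjan (1998)]. At least $q/8$ of them occur, except with probability $e^{-q/32}$. A cap containing no observation is disjoint from $V_n$. Thus $D_n\ge q/(16n)$ outside events whose probabilities are summable in $j$. □

LEMMA 5. *$D_n/ED_n\to1$ in probability.*

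PROOF. For $x\in V$, let $M_x=(V-x)\cap(x-V)$, so that $x+M_x$ is the Macbeath region of $x$. Put $u(x)=\mu(x+M_x)$ and $\omega(\varepsilon)=\mu\{u\le\varepsilon\}$. Bárány and Larman (1988) show that $u(x)$ is comparable, up to constant factors, to the least probability of a cap containing $x$. In terms of $u$, their Theorems 1 and 7 give

$$ED_n\ge c\,\omega(1/n)\quad\text{for large }n,\qquad \omega(2\varepsilon)\le C\omega(\varepsilon). \tag{3.2.1}$$

*Reduction to a layer.* By the Brunn–Minkowski inequality, $u^{1/k}$ is concave, and it vanishes on $\partial V$. Consider a segment from a maximizer of $u$ to $\partial V$. For $\varepsilon<\max u$ and $0<\delta<1$, the length of its part in $\{u\le\delta^k\varepsilon\}$ is at most $\delta$ times the length of its part in $\{u\le\varepsilon\}$. Polar integration gives $\omega(\delta^k\varepsilon)\le k\delta\,\omega(\varepsilon)$.

By Wendel (1962), the hull of $s\ge1$ uniform points in $x+M_x$ misses $x$ with probability $2^{1-s}\sum_{i<k}\binom{s-1}i\le C(2/3)^s$. Hence $P(x\notin V_n)\le Ce^{-nu(x)/3}$.

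Fix $\eta>0$. These two estimates and (3.2.1), summed over dyadic ranges of $nu(x)$, give $0<\delta<R$ such that $Y=\{x:\delta\le nu(x)\le R\}$ satisfies, for large $n$,

$$\int_{V\setminus Y}P(x\notin V_n)\,d\mu(x)\le\eta ED_n,\qquad \mu(Y)\le C_RED_n. \tag{3.2.2}$$

*Localization.* Take $x\in Y$ as the origin. For $\rho\ge1$ and $0<\varepsilon<1$, put $G=V\cap\rho M_x$ and $B_x=(1-\varepsilon)G$. Let $F_x$ be the event that $x$ is outside the hull of the observations in $B_x$. It contains the event $\{x\notin V_n\}$.

The probability of an observation in $G\setminus B_x$ is at most $k\varepsilon\rho^kR$. Suppose there is none, that $F_x$ occurs and that $x\in V_n$. Then some closed halfspace $H$, with $x$ on its boundary, contains no observation from $G$. It must contain an observation $z\notin G$. Let $z'$ be the point where $[0,z]$ meets $\partial(\rho M_x)$. For $t=0,2/\rho,4/\rho,\ldots\le1/2$, the sets $tz'+\frac12(M_x\cap H)$ are disjoint subsets of $G\cap H$. Therefore $n\mu(G\cap H)\ge c\rho\delta$.

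We use the $\varepsilon$-net bound [Blumer et al. (1989)]: the chance that $s\ge1$ iid points in $R^k$ miss some halfspace of probability at least $a$ is at most $Cs^{k+1}e^{-cas}$. The event just described is possible only if $g=n\mu(G)$ lies in $[c\rho\delta,\rho^kR]$. The number of observations in $G$ lies in $[g/2,2g]$ except with probability $4/g$. Conditioning on this number gives

$$P(F_x,\ x\in V_n)\le k\varepsilon\rho^kR+\frac C{\rho\delta}+C(\rho^kR)^{k+1}e^{-c\rho\delta}.$$

Choose $\rho$ large and then $\varepsilon$ small, independently of $n$ and $x$. By (3.2.2), the variable $D_n'=\int_Y1_{F_x}\,d\mu(x)$ then satisfies $E|D_n-D_n'|\le2\eta ED_n$.

*Variance.* If $z\in B_x$, convexity gives $\varepsilon M_x\subset M_z\subset(1+\rho)M_x$. For the second inclusion, with $x=0$, use $-z/\rho\in V$. If $B_x$ meets $B_y$, it follows that $y-x\in\rho M_x+\rho M_y\subset CM_x$. For each $x\in Y$, such points $y$ have total probability $O(1/n)$.

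If $x,y\in Y$ and $B_x\cap B_y=\emptyset$, then $\operatorname{Cov}(1_{F_x},1_{F_y})=o(1)$ uniformly. Indeed, $B_x\cup B_y$ has probability $O(1/n)$, so the sample restricted to it is within $O(1/n)$ of a Poisson process in total variation. Consequently

$$\operatorname{Var}D_n'\le o(\mu(Y)^2)+C\mu(Y)/n=o((ED_n)^2),$$

because $nED_n\to\infty$ by Lemma 4 and Fatou's lemma. As $\eta$ is arbitrary, the lemma follows. □

PROOF OF THEOREM 3.1. Lemma 4, (2.3) and (2.7) imply $N_n\sim nD_n$ a.s. Thus $N_n/L_n^3\to\infty$ a.s., and Corollary 2.1 gives (i) and (ii) for $\Delta_n=e_n$.

Bárány and Larman (1988) also show that $ED_n=O(n^{-2/(k+1)})$. Markov's inequality along powers of 2 gives $D_n=O(n^{-1/(k+1)})$ a.s. Hence

$$N_n/n-D_n=e_n-(N_n/n)e_n=e_n+o(\sqrt{\tau_n})\quad\text{a.s.},$$

which proves (i) and (ii) for the other estimator. We also obtain $\tau_n\sim D_n/n$ a.s.

Since $P(D_{n+1}\ne D_n)\le ED_n\to0$, Lemma 5 implies $t_{n+1}/t_n\to1$. Efron's identity $EN_n=nED_{n-1}$ then gives $t_n\sim EN_n/n^2$.

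Fix an integer $J$. For $1\le j\le J$, let $m_j$ be the first $m\ge n$ with $t_m\le(j/J)t_n$. Then $t_{m_j}/t_n\to j/J$. Apply Lemma 5 at these $J$ sample sizes, use the monotonicity of $D_m/m$ and of $t_m$, and let $J\to\infty$. This gives

$$\sup_{m\ge n}|\tau_m-t_m|/t_n\to0\quad\text{in probability}.$$

For every $n$, the process $W(t_n\,\cdot)/\sqrt{t_n}$ is a standard Brownian motion. Its uniform continuity on $[0,2]$, together with (i), proves the approximation in (iii). The two limiting distributions follow, since the points $t_m/t_n$, $m\ge n$, become dense in $[0,1]$. □

EXAMPLE 3.1. If $V$ is a polygon with $p$ vertices, then $EN_n\sim(2p/3)\log n$ [Rényi and Sulanke (1963)]. If $V$ is a disk, then $EN_n\sim2\pi C_1n^{1/3}$ in Lo's notation. Theorem 3.1 gives, respectively, the following limits as processes in $s\ge1$:

$$\frac{n\,\Delta_{\lfloor ns\rfloor}}{\sqrt{(2p/3)\log n}}\to_{\mathcal L}W(s^{-2}),\qquad \frac{n^{5/6}\Delta_{\lfloor ns\rfloor}}{\sqrt{2\pi C_1}}\to_{\mathcal L}W(s^{-5/3}).$$

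With Lo's centering, the variance constant for a polygon is $10p/27$. The limiting variance of the actual error is thus $9/5$ times as large. For every convex body with $k\ge2$, the interval $\widehat{\operatorname{vol}}_n(1\pm1.96\sqrt{\tau_n})$ has limiting coverage $0.95$, and it requires no knowledge of the shape of $V$.

3.3. *Pareto maxima.* Let $\mu$ be a law on $R^k$ with continuous marginals, and suppose that $X_1\le X_2$ coordinatewise with positive probability. Use the functions $f_q(x)=\min_l(x_l-q_l)$, where $q$ has rational coordinates. They satisfy (A1), and $S_n=\bigcup_{i\le n}\{x:x\le X_i\}$, so (A2) holds. Here $N_n$ counts the undominated observations, and $D_n$ is the conditional probability that the next observation sets a Pareto record. Theorems 2.1 and 2.2 apply.

**4. Extending the construction to finite samples.** Lemma 2 also gives exact statements. The weighted sums below are of the type used for a single $n$ by Campi and Garatti (2023). The use of reverse time to make a bound simultaneous in $n$ follows Manole and Ramdas (2023).

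PROPOSITION 4.1. *Assume* (A1). *Let $(\pi_z)$ be a probability distribution on the integers and $0<\alpha<1$. With probability at least $1-\alpha$, we have $\sum_z\pi_z\Lambda_n(z)\le1/\alpha$ for all $n\ge1$.*

Since $\Lambda_n(z)$ is convex in $\log(1-D_n)$, this inequality defines an interval for $D_n$. Under uniform sampling it defines an interval for $\operatorname{vol}(V)$.

PROPOSITION 4.2. *Under uniform sampling from a convex body in $R^k$, the sequence $1/\widehat{\operatorname{vol}}_n$, $n\ge k+2$, is a reverse martingale with mean exactly $1/\operatorname{vol}(V)$. Here the reciprocal is zero when $N_n=n$.*

PROOF OF PROPOSITION 4.1. Lemma 2 does not use (A2). The weighted sum is a nonnegative reverse supermartingale with mean at most one, so the maximal inequality applies. □

PROOF OF PROPOSITION 4.2. By (2.5), $\Lambda_n(-1)=\operatorname{vol}(V)/\widehat{\operatorname{vol}}_n$. Lemma 1 gives $E\Lambda_n(-1)=P(D_{n-1}<1)$, which equals 1 for $n\ge k+2$. A supermartingale with constant mean is a martingale. □
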